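\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\eps}{\varepsilon}
\newcommand{\s}{\mathcal S}
\newcommand{\F}{\mathcal F}
\newcommand{\R}{\ensuremath{\mathcal R}}
\newcommand{\E}{\mathbb E}

\begin{document}
\title{A Polynomial-Time Approximation Scheme for Trees of Migrating
Malleable Tasks\\ on Heterogeneous Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sparse direct solvers execute trees of parallel tasks on platforms made of
many multicore nodes. Guermouche, Marchal, Simon and Vivien modeled these
tasks as malleable, with speedup $p^\alpha$, and gave approximation algorithms
for two nodes. We consider any number of nodes, of arbitrary sizes, and any
increasing concave speedup function common to all tasks and nodes. A task
never uses two nodes at once, and fractional shares are obtained by
time-sharing. When tasks may migrate at no cost, we give a deterministic
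polynomial-time approximation scheme for the makespan of in-forests and of
out-forests. The case of linear speedup is the classical problem of preemptive
scheduling of trees on processors of different speeds. The main step is to
show that, on $m$ nodes and for a fixed accuracy, all resource constraints can
be replaced by $O(\log m)$ constraints on time averages. We then derive a
constant ratio approximation algorithm for the case where migration is
forbidden.
\end{abstract}

\section{Introduction}

Many scientific computations are described by a graph of dependent tasks. In
the multifrontal factorization of a sparse matrix this graph is a
tree~\cite{liu}, and each of its tasks is itself a parallel computation. A
scheduler must then decide how many tasks to run side by side, and how many
cores each of them deserves.

Prasanna and Musicus~\cite{pm} treat such tasks as \emph{malleable}: a task
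receives a fractional, time-varying share $p$ of the cores and runs at speed
$p^\alpha$, where $0<\alpha\le1$. They compute the optimal schedule of a
series-parallel graph on one shared-memory node. Still on one node, Makarychev
and Panigrahi~\cite{mp} handle arbitrary graphs, with ratio $1+\eps$ for the
speedup $p^\alpha$ and $2+\eps$ for concave speedups. For monotone
\emph{moldable} tasks, whose allocation cannot change, the approximation
threshold on arbitrary graphs is now known to be~2~\cite{threshold}.

Guermouche, Marchal, Simon and Vivien~\cite{gmsv} brought the $p^\alpha$ model
to distributed platforms, where a task cannot be spread over several nodes.
Their constraint \R{} binds each task to one node. They give a
$(4/3)^\alpha$-approximation for trees on two identical nodes, and an
approximation scheme for independent tasks on two nodes of different sizes.
They leave larger platforms open. The problem behind their study is to
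schedule a tree on many unequal nodes.

This problem is already difficult for $\alpha=1$ and with free migration. It
is then $Q\,|\,\mathit{pmtn},\mathit{tree}\,|\,C_{\max}$, the preemptive
scheduling of a tree on processors of different speeds. The level algorithm of
Muntz and Coffman~\cite{mc} is optimal for trees on identical processors. Its
adaptation by Horvath, Lam and Sethi~\cite{hls} is optimal on two processors
of different speeds, but not for trees on three. For general precedence
constraints on $m$ such processors, Chudak and Shmoys~\cite{cs} obtain the
ratio $O(\log m)$, which Li~\cite{li} lowers to $O(\log m/\log\log m)$ in the
non-preemptive setting. Constant ratios are known for chains~\cite{cb} and for
independent moldable tasks~\cite{fmp}, and polylogarithmic ones for forests on
unrelated processors~\cite{kmps}. We know of no published constant ratio for
trees on arbitrarily many processors of arbitrary speeds.

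We consider in-forests and out-forests on $m$ nodes of arbitrary sizes, where
$m$ is part of the input. All tasks and nodes have the same increasing concave
speedup function. Our results are as follows.
\begin{itemize}
\item In Sect.~\ref{sec:structure}, we allow free migration. We show that, at
the price of a factor $1+O(\eps)$, the resource constraints need not be
enforced at every instant: it suffices to bound $O_\eps(\log m)$ time
averages.
\item In Sect.~\ref{sec:ptas}, we deduce our main result, a polynomial-time
approximation scheme (PTAS) for the problem with free migration. In
particular, $Q\,|\,\mathit{pmtn},\mathit{tree}\,|\,C_{\max}$ has a PTAS.
\item In Sect.~\ref{sec:nomig}, we return to the constraint \R{}
of~\cite{gmsv}. There we obtain a $(68+\eps)$-approximation, but not a PTAS.
\end{itemize}

\section{Model and Notations}

There are $n$ tasks, of lengths $L_j>0$, and $m\ge2$ nodes, of sizes
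$p_1\ge\dots\ge p_m>0$. A task with share $x$ runs at speed $f(x)$, where $f$
is continuous, strictly increasing and concave, and $f(0)=0$. We scale speeds
so that $f(p_1)=1$, and let $g=f^{-1}$, which is convex. In the spirit
of~\cite{gmsv}, evaluations of $f$ and $g$ and arithmetic operations are exact
and count as elementary steps. We write $a^+=\max(a,0)$.

As in~\cite{gmsv}, fractional shares come from time-sharing: the share of a
task is the average number of cores it holds over a very short period. A task
never holds cores of two nodes simultaneously but, until
Sect.~\ref{sec:nomig}, it may change nodes freely, even within such a period.
A vector of shares $(x_j)$ is then \emph{feasible} if and only if
\begin{equation}\label{eq:feas}
\sum_j (x_j-y)^+\ \le\ R(y):=\sum_k (p_k-y)^+\qquad\text{for all } y\ge0 .
\end{equation}
Indeed, \eqref{eq:feas} holds when each task sits on one node, and it is
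preserved by averaging. Conversely, by the classical characterization of weak
majorization~\cite{mo}, \eqref{eq:feas} implies that
\begin{equation}\label{eq:matrix}
x_j=\sum_k\theta_{jk}\,p_k\quad\text{for some }\theta_{jk}\ge0\text{ with }
\sum_k\theta_{jk}\le1,\ \ \sum_j\theta_{jk}\le1 .
\end{equation}
Such a matrix is a convex combination of matchings between tasks and nodes.
Both the matrix and the combination can be computed in polynomial time.

Let $\F$ be the set of speed vectors $v$ for which $(g(v_j))_j$ is feasible.
It is convex and downward closed, and it contains the unit vectors. A
\emph{pseudo-schedule} gives each task a piecewise continuous speed
$v_j(t)\in[0,1]$, of integral $L_j$, and respects the precedence constraints.
It is a \emph{schedule} if $v(t)\in\F$ for all $t$. The speeds that we compute
are step functions.

Reversing time exchanges in-forests and out-forests. We therefore consider an
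out-forest: \emph{a task starts after its parent is completed}. The
\emph{subtree} of $j$ consists of $j$ and all its descendants. The
\emph{height} $h_j$ is the largest total length of a downward path starting at
$j$, with $j$ included. An \emph{antichain} is a set of tasks none of which is
an ancestor of another. The tasks running at any given time form an antichain.

We take $\eps$ to be a sufficiently small negative power of two. Constants
hidden in $O(\cdot)$ are absolute, and those in $O_\eps(\cdot)$ depend only on
$\eps$. The optimal makespan lies between $\max_jL_j$ and $\sum_jL_j$. We try
$O(\eps^{-1}\log 2n)$ estimates of it, rescale time for each, and keep the
best schedule found. It thus suffices to \emph{assume that some schedule has
makespan at most $1$}, and to compute one of makespan $1+O(\eps)$.

\section{Reduction to Logarithmically Many Constraints}\label{sec:structure}

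In this section we prove that a pseudo-schedule which satisfies a few
constraints on average can be turned into a schedule of almost the same
makespan. We first describe the platform by $Z=O_\eps(\log m)$ \emph{loads}.
Then we repair the first few loads, whose averages are controlled on short
windows. Finally we repair the others, whose averages are controlled only on
windows of constant length.

Both repairs use random delays, as in job shop scheduling~\cite{lmr,ssw}. On a
tree, delays add up along paths. Moreover, a delayed task competes with tasks
that it did not meet before. The two repairs are designed to keep both effects
within $O(\eps)$.

\subsection{Loads}

Let $s_i=(1+\eps)^{-i}$. For $i\ge1$, the numbers $R(g(s_i))$ are
nondecreasing in $i$ and tend to $R(0)\le mp_1$. They are at least
$\eps p_1/2$, since $g(s_1)\le p_1/(1+\eps)$. Round each of them up to a value
$R(0)(1+\eps)^{-b}$ with $b\in\mathbb N$, and let $R_1<\dots<R_Z$ be the
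values obtained. Let $\sigma_z$ be the infimum of the $s_i$ that yield $R_z$.
Then $Z=O(\eps^{-1}\log(m/\eps))$, only $\sigma_Z$ is zero, and
\[
R_{z+1}\ge(1+\eps)R_z,\qquad \sigma_{z+1}\le\sigma_z/(1+\eps),\qquad
R(g(\sigma_z))\le R_z .
\]

\begin{definition}
Let $\varphi_z(v)=(g(v)-g(\sigma_z))^+/R_z$. The $z$-th \emph{load} of a speed
vector is $\ell_z=\sum_j\varphi_z(v_j)$. We write $\ell^P_z$ for the
contribution of a set $P$ of tasks. The \emph{$z$-volume} of some work is the
time integral of its $z$-th load. Its \emph{total volume} is the sum of its
$Z$ volumes.
\end{definition}

The function $\varphi_z$ is convex and vanishes on $[0,\sigma_z]$. Hence,
slowing some work down by a factor $c\ge1$ divides its loads by at least $c$,
and increases none of its volumes. A single task contributes at most
\begin{equation}\label{eq:one}
\varphi_z(1)\le p_1/R_z\le(4/\eps)(1+\eps)^{-z}.
\end{equation}

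\begin{lemma}\label{lem:loads}
In a schedule, all loads are at most $1$ at all times. Conversely, a
pseudo-schedule on $[0,M]$ can be slowed down into a schedule of makespan at
most $(1+\eps)^2\int_0^M\max(1,\ell_1(t),\dots,\ell_Z(t))\,dt$.
\end{lemma}

\begin{proof}
The first claim is \eqref{eq:feas} for $y=g(\sigma_z)$. For the second, let
$v$ have loads at most $\Lambda$, with $\Lambda\ge1$, and let
$v'=v/((1+\eps)\Lambda)$. It suffices to show that $v'/(1+\eps)\in\F$. If
$s_i$ yields $R_z$, then $s_i\ge\sigma_z$, and so
\[
\sum_j(g(v'_j)-g(s_i))^+\le R_z/(1+\eps)\le R(g(s_i)).
\]
For $i=0$ the left-hand side is zero. Now let $s\in[s_{i+1},s_i]$. As $g$ is
convex and increasing, $(g(v'_j/(1+\eps))-g(s))^+\le(g(v'_j)-g(s_i))^+$. Since
$R(g(s_i))\le R(g(s))$, we get \eqref{eq:feas} for $y=g(s)$. The case $y=0$
follows by continuity, and the case $y>p_1$ is trivial.\qed
\end{proof}

The next lemma shows that high tasks contribute little to loads of large
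index. Let $c$ be the smallest integer such that $(1+\eps)^{-c}\le\eps^2$.

\begin{lemma}\label{lem:high}
Let $z>z'+c$. At any time of any pseudo-schedule, the tasks of height greater
than $\sigma_{z'}$ contribute at most $\eps^2\ell_{z'}+2\eps$ to $\ell_z$.
\end{lemma}

\begin{proof}
Suppose that $k$ such tasks are running. They form an antichain, so they start
$k$ disjoint paths, each longer than $\sigma_{z'}$. Consider a schedule of
makespan at most~1. By Jensen's inequality, each path has $(z'+1)$-volume at
least $\varphi_{z'+1}(\sigma_{z'})\ge\eps g(\sigma_{z'})/(2R_{z'+1})$ in that
schedule. These volumes sum to at most 1, so
$k\,g(\sigma_{z'})\le2R_{z'+1}/\eps$. In the pseudo-schedule, the shares of
the $k$ tasks therefore sum to at most $R_{z'}\ell_{z'}+2R_{z'+1}/\eps$. We
divide by $R_z\ge R_{z'+1}/\eps^2$.\qed
\end{proof}

We will use the following operation twice. Let $I$ be a set of indices, and
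let $P$ be some work whose $z$-volumes, for $z\in I$, sum to at most
$\kappa\nu$. To \emph{spread} $P$ with parameters $(I,\kappa,\nu,\xi)$, we
first slow all of it down, at each instant $t$, by the factor
$\max(1,\sum_{z\in I}\ell_z^P(t)/\kappa)$. We then postpone it by a uniform
random delay in $[0,\xi]$.

\begin{lemma}\label{lem:spread}
Spreading preserves the order of execution within $P$, increases no volume,
and postpones work by at most $\nu+\xi$. For $z\in I$, the new $z$-th load of
$P$ at time $t$ is at most $\kappa$, and its expectation is at most
$\frac1\xi\int_{t-\xi-\nu}^{t}\ell^P_z$.
\end{lemma}

\begin{proof}
The slowdown brings the loads in $I$ down to at most $\kappa$. It causes a lag
of at most $\int\sum_{z\in I}\ell^P_z/\kappa\le\nu$. The expectation is
$1/\xi$ times the $z$-volume of the slowed work in $[t-\xi,t]$. This work was
originally done within $[t-\xi-\nu,t]$.\qed
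\end{proof}

We also record a standard estimate. A sum of pairwise independent variables
with values in $[0,\kappa]$ has variance at most $\kappa$ times its mean.
Furthermore, any random variables $W_z$ satisfy
\begin{equation}\label{eq:var}
\E\max_z|W_z-\E W_z|\le\Big(\sum_z\operatorname{Var}W_z\Big)^{1/2}.
\end{equation}

\subsection{Balanced Pseudo-Schedules}

The first $Y$ loads will be controlled on windows of length $w$. Given $Y$, we
set
\begin{gather*}
\delta=\frac{\eps^5}{Y},\qquad X=\frac{4Y^3}{\eps^7},\qquad
Y_0=\min\Big(Y,\Big\lceil\log_{1+\eps}\frac{4X}{\eps^2}\Big\rceil\Big),\\
\rho=\frac{Y_0}{\eps^2},\qquad \gamma=\frac{\eps}{XY},\qquad w=\gamma^\rho .
\end{gather*}
Note that $1/\gamma$ is an integer multiple of $\eps^{-3}$, and that
$\log(1/w)=O_\eps(\log^2(2Y))$. We choose $Y=\lceil\log_2Z\rceil^2$ if this
value satisfies
\begin{equation}\label{eq:large}
\frac Yw\le Z,\qquad \frac{16Z^3}{\eps^6}(1+\eps)^{-Y/2}\le\eps,\qquad
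\Big\lceil\frac Y2\Big\rceil+\Big(\frac1\eps+1\Big)c\le Y,
\end{equation}
and $Y=Z$ otherwise. Conditions \eqref{eq:large} hold as soon as $Z$ exceeds
some function of $\eps$. Thus, in both cases, $Y\le Z$ and $Y/w=O_\eps(Z)$.

A \emph{window} of length $\omega$ is an interval $[i\omega,(i+1)\omega)$
contained in $[0,2)$, where $i$ is an integer.

\begin{definition}
A pseudo-schedule of makespan at most $1+2\eps$ is \emph{balanced} if the
average of $\ell_z$ is at most $1+\eps$
\begin{itemize}
\item on every window of length $w$, for $z\le Y$;
\item on every window of length $\eps^2$, for $z\le Z$.
\end{itemize}
\end{definition}

This definition bounds $2Y/w+2Z/\eps^2=O_\eps(\log m)$ averages.

\subsection{Repairing the First Loads}

We cut time into blocks. In each block, a few heavy paths are run at constant
speeds on short intervals, and all the other subtrees are spread. The two
parts fit together only if the load of the second is nearly constant over the
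block. We find a suitable block length by an energy increment argument, as in
regularity lemmas~\cite{fk}. This argument is needed only for the first $Y_0$
loads, which is what keeps $1/w$ small.

\begin{lemma}\label{lem:first}
A balanced pseudo-schedule $\s_0$ can be turned into a random pseudo-schedule
$\s_1$, of makespan at most $1+3\eps$, with the following properties.
\begin{enumerate}
\item[(i)] The function $\Lambda=\max(1,\ell_1,\dots,\ell_Y)$ of $\s_1$
satisfies $\E\int_0^{1+5\eps}\Lambda\le1+O(\eps)$.
\item[(ii)] For all $z$, the $z$-volume of $\s_1$ in any interval of length
$l$ is at most $(1+\eps)(l+8\eps^2)$.
\item[(iii)] If a subtree $P$ has total volume at most $\delta w$ in $\s_0$,
then its volumes do not increase, and in $\s_1$ we have $\ell_z^P\le\eps^2/Y$
at all times for $z\le Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof, $\ell_z$ refers to $\s_0$. For $0\le r\le\rho$, an
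\emph{$r$-window} is a window of length $\gamma^r$. The operator $E_r$
replaces a function by its average on each $r$-window.

\smallskip\noindent\emph{Heavy tasks.}
Let $V_B(j)$ be the sum, over $z\le Y$, of the $z$-volumes of the subtree of
$j$ during $B$. For an $r$-window $B$, let $A(B)$ be the set of tasks $j$ such
that $V_{B'}(j)>\delta|B'|$ for some $r'$-window $B'\supseteq B$ with
$r'\le r$. This set is closed under taking ancestors. The subtrees of an
antichain are disjoint, so each $B'$ accounts for at most $2Y/\delta$ of its
members. Hence, antichains of $A(B)$ have size at most
$2(\rho+1)Y/\delta\le X$.

\smallskip\noindent\emph{Choice of the block length.}
Let $u_z^r(t)$ be the $z$-th load of the tasks outside $A(B)$, where $B$ is
the $r$-window containing $t$. It is nonincreasing in $r$. For $z\le Y_0$, let
$H^r_z=E_{r+1}u^r_z-E_ru^r_z$. All the averages involved lie in $[0,2]$. By
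orthogonality in $L^2[0,2]$,
\begin{align*}
\|H_z^r\|^2&=\|E_{r+1}u_z^r\|^2-\|E_ru_z^r\|^2\\
&\le\|E_{r+1}u_z^{r+1}\|^2-\|E_ru_z^r\|^2+4\int_0^2(u_z^r-u_z^{r+1}).
\end{align*}
The sum over $r<\rho$ telescopes, and is at most $8+16=24$. So some $r<\rho$
satisfies $\sum_{z\le Y_0}\|H_z^r\|^2\le24Y_0/\rho=24\eps^2$. We fix this $r$,
and write $u_z=u_z^r$ and $H=\max_{z\le Y_0}|H_z^r|$. By the Cauchy--Schwarz
inequality, $\int_0^2H\le7\eps$.

We call the $r$-windows \emph{blocks} and the $(r+1)$-windows \emph{cells}.
Let $\omega=\gamma^r$ and $\xi=\eps^2\omega$. A cell has length at most
$\eps\xi$.

\smallskip\noindent\emph{Construction.}
We insert a pause of length $2\xi$ after each block $B$, and rearrange the
work done in $B$ as follows.

A cell of $B$ is \emph{bad} if some task with at least two children in $A(B)$
completes in it, and \emph{good} otherwise. As $A(B)$ has at most $X$ leaves,
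$B$ has at most $X$ bad cells. In a bad cell, the tasks of $A(B)$ are left
unchanged.

Consider the tasks of $A(B)$ that run in a good cell. None of them is an
ancestor of two incomparable ones, since the lowest common ancestor of these
two would make the cell bad. They therefore form chains with no precedence
relation between different chains. We execute the work that each chain does in
the cell in the same order, but at a constant speed over the cell. By Jensen's
inequality, this increases no volume in the cell. For $z\le Y$, the new $z$-th
load of $A(B)$ is at most
\begin{equation}\label{eq:heavy}
E_{r+1}(\ell_z-u_z)\le1+\eps-E_{r+1}u_z .
\end{equation}

The maximal subtrees disjoint from $A(B)$ are the \emph{pieces} of $B$. We
spread the work that each piece does in $B$, independently, with parameters
$(\{1,\dots,Y\},\eps^2/Y,\eps\xi,\xi)$. This is allowed because
$(\eps^2/Y)\,\eps\xi=\delta\omega$. We then postpone this work by a further
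$\eps\xi$.

The work of $A(B)$ stays in its cell. The work of the pieces is postponed by
at least the length of a cell, and by at most $2\xi$. No task of $A(B)$
descends from a piece. Hence, precedence constraints are respected, and
different blocks do not overlap.

\smallskip\noindent\emph{Makespan and properties (ii) and (iii).}
The pauses have total length $4\eps^2$, which gives the bound on the makespan.
For the same reason, the $z$-volume of $\s_1$ in $[a,b]$ is at most that of
$\s_0$ in $[a-5\eps^2,b+\eps^2]$. Covering this interval by windows of length
$\eps^2$ gives (ii). A subtree of total volume at most $\delta w$ meets no set
$A(B)$. In each block it thus lies inside one piece, which gives (iii).

\smallskip\noindent\emph{Property (i).}
Consider a time $t$ in a block $B$ or in the pause that follows it, where time
is measured without the earlier pauses. Let
$J(t)=[t-(1+3\eps)\xi,\,t+\eps\xi]\cap B$. We apply Lemma~\ref{lem:spread} and
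enlarge its interval of integration to whole cells. For $z\le Y$, the expected
$z$-th load of all the pieces is then at most
\begin{equation}\label{eq:light}
\frac1\xi\int_{J(t)}E_{r+1}u_z\ \le\ (1+4\eps)(1+\eps).
\end{equation}
We add the load of $A(B)$, and distinguish three cases.
\begin{itemize}
\item If $t$ is in the pause, this load is zero. If $z>Y_0$, it is at most
$X\varphi_z(1)\le\eps$, by \eqref{eq:one}.
\item If $t$ is in a bad cell, it is at most $\ell_z(t)$.
\item Otherwise, $z\le Y_0$ and $t$ is in a good cell. Let $\bar u$ be the
value of $E_ru_z$ on $B$. Then \eqref{eq:heavy} is at most
$1+\eps-\bar u+H(t)$, and the left-hand side of \eqref{eq:light} is at most
$(1+4\eps)\bar u+\frac1\xi\int_{J(t)}H$.
\end{itemize}
So each of the first $Y$ expected loads is at most $1+O(\eps)+e(t)$, where
$e=0$ in the pauses and, elsewhere,
\[
e(t)=H(t)+\frac1\xi\int_{J(t)}H
+\mathbf 1[t\text{ is in a bad cell}]\sum_{z\le Y}\ell_z(t).
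\]
Over all blocks, the three terms have integrals at most $7\eps$,
$7\eps(1+4\eps)$ and $(2/\omega)\cdot X\cdot2Y\gamma\omega=4\eps$. Finally,
each of the $Y$ loads has variance at most $2\eps^2/Y$. By \eqref{eq:var}, the
largest deviation from the mean is $O(\eps)$ in expectation. Integrating over
$t$ gives (i).\qed
\end{proof}

\subsection{Repairing the Remaining Loads}

The other loads call for delays of order $\eps$. If such delays were applied
to all tasks, they would undo the first repair. We therefore delay only the
tasks below a random height. The probability of being delayed changes so
slowly with the height that each load sees essentially a convex combination of
the old pseudo-schedule and of its time average.

\begin{lemma}\label{lem:second}
Suppose that $Y<Z$, and fix an outcome $\s_1$ of Lemma~\ref{lem:first}, with
its function $\Lambda$. It can be turned into a random pseudo-schedule, of
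makespan at most $1+5\eps$, whose loads $\ell'_z$ satisfy
$\E\max(1,\ell'_1(t),\dots,\ell'_Z(t))\le(1+O(\eps))\Lambda(t)$ for all $t$.
\end{lemma}

\begin{proof}
In this proof, $\ell_z$ refers to $\s_1$. Since $Y<Z$, conditions
\eqref{eq:large} hold. Let $z_a=\lceil Y/2\rceil+ac$ for
$0\le a\le1/\eps+1$. These indices are all at most $Y$.

Let $A$ be the set of tasks whose subtree has total volume greater than
$\delta'=\eps^5w/Z$ in $\s_0$. Its antichains have size at most
$4Z/\delta'\le4Z^3/\eps^5$. By \eqref{eq:one} and \eqref{eq:large}, $A$
contributes at most $\eps$ to every load of index $z\ge z_0$. We now call
\emph{pieces} the maximal subtrees disjoint from $A$. As
$\delta'\le\delta w$, property (iii) applies to them.

\smallskip\noindent\emph{Construction.}
Each piece $P$ independently draws $a$ uniformly in $\{1,\dots,1/\eps\}$. Its
\emph{lower part} consists of its tasks of height at most $\sigma_{z_a}$, and
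is closed under taking descendants. The rest of $P$ is its \emph{upper part}.
We modify only the lower part, in two steps.

First, we cap speeds at $\sigma_{z_{a-1}}$. Each task is slowed down whenever
it exceeds this speed, and is postponed by the lag accumulated by its
ancestors. Paths of the lower part have length at most $\sigma_{z_a}$, so the
lag is at most $\sigma_{z_a}/\sigma_{z_{a-1}}\le\eps^2$. Second, we spread the
lower part with parameters $(\{1,\dots,Z\},\eps^2/Z,\eps^2,\eps)$. This is
allowed because $\delta'\le\eps^4/Z$. Precedence constraints are preserved,
and the makespan grows by at most $\eps+2\eps^2$.

Because of the cap, the lower part contributes nothing to the loads of index
$z\le z_{a-1}$. For any $z$, and conditionally on $a$, its expected
contribution at time $t$ is at most
$\bar\ell^P_z=\frac1\eps\int_{t-\eps-2\eps^2}^t\ell^P_z$. By (ii),
$\sum_P\bar\ell_z^P\le1+O(\eps)$.

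\smallskip\noindent\emph{Analysis.}
Fix $t$. For $z\le z_0$ we have $\ell'_z\le\ell_z\le\Lambda$. Let $z>z_0$, and
let $b\le1/\eps+1$ be the largest index such that $z_b<z$.

The upper parts of the pieces with $a\le b-1$ contain only tasks of height
greater than $\sigma_{z_{b-1}}$. By Lemma~\ref{lem:high}, they contribute at
most $\eps^2\Lambda+2\eps$ in total. Let $W_{z,P}$ be the contribution of the
lower part of $P$ to $\ell'_z$, plus $\ell^P_z$ if $a\ge b$. With
$W_z=\sum_PW_{z,P}$, we thus have
\[
\ell'_z\le W_z+4\eps\Lambda .
\]
A lower part contributes only if $a\le b+1$. The event $a\ge b$ can occur only
if $b\le1/\eps$. In that case $z\le z_{b+1}\le Y$, and so $\ell_z\le\Lambda$.
The probabilities of these two events sum to at most $1+2\eps$. Therefore
\[
\E W_z\le\Pr[a\le b+1]\,(1+O(\eps))+\Pr[a\ge b]\,\Lambda
\le(1+O(\eps))\Lambda .
\]
By Lemma~\ref{lem:spread} and (iii),
$W_{z,P}\le\eps^2/Z+\mathbf 1[z\le Y]\,\eps^2/Y$. It follows that
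$\sum_z\operatorname{Var}W_z=O(\eps^2\Lambda)$. We conclude with
\eqref{eq:var} and $\Lambda\ge1$.\qed
\end{proof}

\begin{theorem}\label{th:structure}
Suppose that some schedule has makespan at most $1$. Then any balanced
pseudo-schedule given by step functions can be turned into a schedule of
makespan $1+O(\eps)$. This takes deterministic time polynomial in its size,
$Z$ and $1/w$.
\end{theorem}

\begin{proof}
We apply Lemma~\ref{lem:first}, then Lemma~\ref{lem:second} if $Y<Z$, and
finally Lemma~\ref{lem:loads}. Each stage creates polynomially many steps. It
remains to remove the randomness from the first two stages, one after the
other.

In each stage, a piece draws one uniform number in $[0,1)$. In the second
stage, its leading $\log_2(1/\eps)$ bits give $a$, and the others give the
delay. The proofs use only pairwise independence. We may thus take the first
$k$ bits of these numbers from a random affine function over the field with
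$2^k$ elements, where $2^k$ is at least $1/\eps$ and at least the number of
pieces. The remaining bits stay independent.

Setting the remaining bits to zero moves each delay by at most $2^{-k}$. This
changes the integral to be bounded by at most $2^{-k}$ times the sum of the
total variations of the loads that are moved. That sum is polynomially
bounded, so a polynomial value of $2^k$ makes the change at most $\eps$. We
try all $4^k$ affine functions and keep the best one.\qed
\end{proof}

\section{Approximation Scheme for Heterogeneous Platforms}\label{sec:ptas}

It remains to find a balanced pseudo-schedule. This is a dynamic programming
problem on a tree, with $d=O_\eps(\log m)$ budgets. The usual rounding of
multi-objective dynamic programs (see, e.g.,~\cite{py}) takes time
$(n/\eps)^{O(d)}$, which is not polynomial here. We need a running time that
is singly exponential in $d$, and we first prove such a bound.

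In a \emph{labeling problem}, we are given a tree with $N$ vertices and
maximum degree three. Each vertex has an explicit, nonempty list of
\emph{options}. An option assigns a label to each incident edge, and has a
cost in $\mathbb R_{\ge0}^d$. A \emph{solution} selects one option per vertex
so that the labels agree on every edge. Its cost is the sum of the selected
costs. Let $S$ be the total number of options.

\begin{lemma}\label{lem:label}
If some solution has cost at most $1$ in every coordinate, then a solution of
cost at most $1+\eps$ in every coordinate can be found in time
$2^{O_\eps(d)}S^{O(1)}$.
\end{lemma}

The algorithm rounds costs coarsely, but it also keeps track of a few linear
forms. They allow each new rounding error to be nearly orthogonal to the sum
of the previous ones, as in Blackwell's approachability
argument~\cite{blackwell}. The few coordinates where errors still pile up
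receive a higher precision.

\begin{proof}
Let $\beta=2^{23}$ and $D=1+\lfloor\log_\beta N\rfloor$. A \emph{cluster} is
either a single vertex, or a connected set of vertices with at most two
boundary edges. There are $N^{O(1)}$ clusters.

\smallskip\noindent\emph{A hierarchy for the analysis.}
Fix a reference solution of cost at most 1 in every coordinate. Let $x_C$ be
its cost on $C$, and define the weight $\mu(C)=\|x_C\|_1+d|C|/N$. The whole
tree has weight at most $2d$.

Any cluster $C$ with $|C|\ge2$ can be partitioned into at most $7\beta$
clusters, each of which is a single vertex or has weight at most
$\mu(C)/\beta$. To see this, root $C$, and repeatedly mark and cut off a
lowest vertex whose remaining subtree weighs more than $\mu(C)/\beta$. Also
mark the endpoints in $C$ of the boundary edges. Then mark the branching
vertices of the subtree spanned by the marked vertices. At most $2\beta+2$
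vertices are marked. Removing them leaves at most $4\beta+5$ components, each
with at most two boundary edges.

We apply this partition recursively, starting from the whole tree at level~0.
A cluster of level $k$ that is not a single vertex satisfies
$2d/N\le\mu(C)\le2d\beta^{-k}$, and so $k<D$.

\smallskip\noindent\emph{Histories.}
A \emph{history} of length $k$ is a sequence $u^0,\dots,u^{k-1}$ of vectors in
$\{-\beta,\dots,\beta\}^d$. It defines \emph{precisions} $q^0,\dots,q^k$ by
\[
q_i^0=1/\eps,\qquad
q_i^{l+1}=\begin{cases}32\,q_i^l&\text{if }|u_i^l|\ge\beta/4,\\
q_i^l/16&\text{otherwise.}\end{cases}
\]
Let $Q_l=4^{-l}d/\eps$. The history is \emph{admissible} if $\|q^l\|_1\le Q_l$
for all $l\le k$, and if each $u^l$ has at most $2^{-l}d\sqrt{6\beta/\eps}$
nonzero entries. Its \emph{forms} are $y\mapsto\sum_iy_i$ and
\[
F^l(y)=\frac{\beta^l}{Q_l}\sum_iu_i^l\,(q_i^l)^2\,y_i\qquad(l<k).
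\]
For $0<s\le d$, at most $(2e\beta d/s)^s$ vectors have at most $s$ nonzero
entries. The bounds on the supports decrease geometrically, so there are
$2^{O_\eps(d)}$ admissible histories of each length. Moreover, $u^l=0$ unless
$l=O(\log(d/\eps))$. An admissible history thus has $O(\log(d/\eps))$ nonzero
forms, and their coefficients are $(d/\eps)^{O(1)}$ in absolute value.

\smallskip\noindent\emph{Algorithm.}
We build a table of partial solutions for each cluster $C$, each labeling of
its boundary, and each level $k=D,\dots,0$. For a single vertex, the table
holds all the matching options. The other tables are empty at level $D$. At a
level $k<D$, their \emph{candidates} are all the consistent unions of entries
of level $k+1$, over all partitions of $C$ into at most $7\beta$ clusters.

We then consider each admissible history of length $k$, and each power of two
$W\in[d/N,2d\beta^{-k}]$. Among the candidates whose cost $y$ satisfies
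$\|y\|_1\le4W$, we keep one for each value of the \emph{signature}
\[
\big(\lfloor4\beta^kq_i^ky_i\rfloor\big)_{i\le d},\qquad
\big(\lfloor2dD\,F(y)/W\rfloor\big)_{F\text{ a form of the history}} .
\]
Since $\|\beta^ky\|_1\le8d$, the vector $\lfloor\beta^ky\rfloor$ takes
$2^{O(d)}$ values. For each of them, the first part of the signature takes at
most $\prod_i(4q_i^k+2)\le(4/\eps+2)^d$ values, by the inequality of
arithmetic and geometric means. The second part takes
\[
(dD/\eps)^{O(\log(d/\eps))}=2^{O(\log^2(d/\eps)+\log^2D)}
\le2^{O_\eps(d)}N^{O(1)}
\]
values. As $\beta$ is a constant, all tables are built within the stated time.

\smallskip\noindent\emph{Correctness.}
Let $C$ be a cluster of level $k$ in the hierarchy, with the boundary labels
of the reference solution. We claim that, for every admissible history of
length $k$, its table has an entry whose cost $y$ satisfies
\begin{equation}\label{eq:claim}
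\beta^kq_i^k\,|(y-x_C)_i|\le1\quad\text{and}\quad
|F(y-x_C)|\le\frac{(D-k)\,\mu(C)}{2dD}
\end{equation}
for all coordinates $i$ and all forms $F$. For $k=0$, the claim proves the
lemma. Note that \eqref{eq:claim} implies $\|y\|_1\le2\mu(C)$.

The claim is clear for a single vertex. Otherwise, we proceed by induction and
choose entries for the parts of $C$ one at a time. Write $q=q^k$ and $Q=Q_k$.
Let $\eta$ be the sum of the errors $y'-x_{C'}$ over the parts $C'$ already
treated, and let $e_i=\beta^kq_i\eta_i$. We maintain
\begin{equation}\label{eq:inv}
|e_i|\le1/2\ \text{ for all }i,\qquad
\Phi:=\sum_iq_ie_i^2\le2^{11}Q/\beta .
\end{equation}

To treat the next part $C'$, we extend the given history by the vector $u^k$
obtained by rounding $\beta e$ towards zero. We check that this extension is
admissible. First, $|u_i^k|\ge\beta/4$ if and only if $|e_i|\ge1/4$, so
\[
\|q^{k+1}\|_1\le Q/16+32\cdot16\,\Phi\le Q/16+Q/8\le Q_{k+1}.
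\]
Second, $u^k_i\ne0$ implies $1/q_i\le\beta^{k+1}|\eta_i|$, and
$\|\eta\|_1\le3\mu(C)\le6d\beta^{-k}$. The sum of $1/q_i$ over the support of
$u^k$ is thus at most $6\beta d$. By the Cauchy--Schwarz inequality, this
support has size at most $\sqrt{6\beta dQ}=2^{-k}d\sqrt{6\beta/\eps}$.

The induction hypothesis now provides an entry for $C'$, of cost $y'$. It
changes $e_i$ by at most $q_i/(\beta q_i^{k+1})$. This bound is $16/\beta$ if
$|e_i|<1/4$, and $1/(32\beta)$ otherwise. There are at most $7\beta$ parts, so
$|e_i|$ never exceeds $1/4+16/\beta+7/32\le1/2$. Since
$|e_i-u_i^k/\beta|\le1/\beta$ before the change, $\Phi$ increases by at most
\[
\frac{2Q}{\beta}\,F^k(y'-x_{C'})+\frac{32Q}{\beta^2}+\frac{256Q}{\beta^2}.
\]
By \eqref{eq:claim}, $|F^k(y'-x_{C'})|\le\mu(C')/(2d)$, and these bounds sum
to at most 1 over the parts. Hence $\Phi\le(2+7\cdot288)Q/\beta$, and
\eqref{eq:inv} is maintained.

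The union of the chosen entries is a candidate for $C$. On each form of the
given history, its error is at most $(D-k-1)\mu(C)/(2dD)$. Take $W$ with
$\mu(C)/2<W\le\mu(C)$. The cost of the candidate has $\ell_1$-norm at most
$2\mu(C)\le4W$, so an entry with the same signature is kept. Passing to this
entry changes each $e_i$ by at most $1/4$, and each form by at most
$\mu(C)/(2dD)$. This proves \eqref{eq:claim}.\qed
\end{proof}

\begin{theorem}\label{th:ptas}
Consider an in-forest or an out-forest of $n$ malleable tasks on $m$ nodes of
arbitrary sizes, with a common increasing concave speedup function and free
migration, that is, under constraint \eqref{eq:feas}. For every $\eps>0$, a
schedule whose makespan is at most $1+\eps$ times the optimum can be computed
deterministically in time $m^{O_\eps(1)}n^{O(1)}$.
\end{theorem}

\begin{proof}
Cut $[0,1+2\eps)$ into \emph{slots} of length $\tau=\eps w/(2n)$. Each window
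used in the definition of balance is aligned with the slots.

We first discretize a schedule of makespan at most 1. Slow it down by a factor
$1+\eps$. After each completion, insert idle time up to the next slot
boundary. The makespan is at most $1+\eps+n\tau\le1+2\eps$, and the tasks that
run in a slot form an antichain. Replace their speeds by their averages over
the slot, and round these up to multiples of $\tau$. Each resulting speed
vector is dominated by
$\frac1{1+\eps}v+\frac\eps{1+\eps}(\frac1n,\dots,\frac1n)$ for some $v\in\F$.
It therefore belongs to $\F$, and its loads are at most 1. Every task receives
at least its required work.

We encode such speed assignments as a labeling problem. Each task $j$ becomes
a path with one vertex per slot. The labels on this path record the first and
last slots allowed for $j$, and the work done so far, which is a multiple of
$\tau^2$ in $[0,2]$. A vertex selects the speed of $j$ in its slot. This speed
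is a multiple of $\tau$ in $[0,1]$, and is zero outside the allowed slots. The
last vertex requires the work to be at least $L_j$. It sends the last allowed
slot, through a binary tree of copying vertices, to the paths of the children
of $j$. Their first allowed slots must come later. Another binary tree joins
the roots.

There is one cost coordinate for each pair $(z,B)$ of a load and a window in
the definition of balance. Selecting speed $v$ in a slot of $B$ costs
$\tau\varphi_z(v)/|B|$ in this coordinate. Thus $d=O_\eps(\log m)$ and
$S=(n/\tau)^{O(1)}$. The discretized schedule is a solution of cost at most 1
in every coordinate.

Lemma~\ref{lem:label} returns a solution of cost at most $1+\eps$ in time
$m^{O_\eps(1)}n^{O(1)}$. Stopping each task as soon as its work is done gives
a balanced pseudo-schedule. We apply Theorem~\ref{th:structure}, and rescale
$\eps$.\qed
\end{proof}

\begin{corollary}
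The problems $Q\,|\,\mathit{pmtn},\mathit{intree}\,|\,C_{\max}$ and
$Q\,|\,\mathit{pmtn},\mathit{outtree}\,|\,C_{\max}$ have a PTAS, with the
number of processors part of the input.
\end{corollary}

\begin{proof}
Take $f$ linear, and let the $p_k$ be the processor speeds. Every preemptive
schedule satisfies \eqref{eq:feas}. Conversely, on each step of the computed
schedule the running tasks are independent. We execute in turn the matchings
given by \eqref{eq:matrix}, which performs the same work in the same time.\qed
\end{proof}

\section{Extension to Schedules Without Migration}\label{sec:nomig}

We now impose the constraint \R{} of~\cite{gmsv}. Each task is assigned to one
node for its whole execution, and the shares on node $k$ sum to at most $p_k$
at all times. Such schedules satisfy \eqref{eq:feas}, so the optimum with
migration is a lower bound. We show that it is within a constant factor. The
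proof combines a reduction to nested intervals, in the spirit of
Kalyanasundaram and Pruhs~\cite{kp}, with a flow rounding in the spirit of
Shmoys and Tardos~\cite{st}.

\begin{lemma}\label{lem:nomig}
For any precedence graph, a schedule of makespan $M$ given by step functions
can be turned, in polynomial time, into a schedule of makespan at most $68M$
that respects \R.
\end{lemma}

\begin{proof}
The \emph{life} of a task is the interval from its start to its completion. In
the life of $j$, choose a dyadic interval $I_j=[i2^b,(i+1)2^b)$ that covers at
least a quarter of it. Let $\hat x_j=g(L_j/(8|I_j|))$ and
$a_j=|I_j|\hat x_j$. Node $k$ is \emph{eligible} for $j$ if $p_k\ge\hat x_j$.

By the convexity of $g$, the core-time $\int x_j(t)\,dt$ of task $j$ is at
least $4|I_j|\,g(L_j/(4|I_j|))\ge8a_j$. Split it among the nodes using
\eqref{eq:matrix}. The non-eligible nodes supply at most $\hat x_j$ at any
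time, hence at most $4a_j$ in all. The eligible nodes thus supply at least
$4a_j$. Let $y_{jk}$ be the fraction of their supply that comes from node $k$.
For a dyadic interval $I$, the lives of the tasks with $I_j\subseteq I$ lie in
a common interval of length $7|I|$. Therefore
\[
\sum_{j:\,I_j\subseteq I}a_jy_{jk}\le\tfrac74\,|I|\,p_k .
\]

We round $y$ separately on each class $\{j: 2^{e-1}<a_j\le2^e\}$,
$e\in\mathbb Z$. We view it as a flow in which task $j$ sends $y_{jk}$ to a
vertex $(k,I_j)$. From there, the flow follows the inclusion order of the
chosen intervals, with $k$ fixed, up to a sink. Give each arc a capacity equal
to its flow rounded up. An integral flow then assigns each task to an eligible
node. For each node $k$ and each chosen interval $I$, the number of tasks of
the class assigned to $k$ with $I_j\subseteq I$ is at most the fractional
number, rounded up. Only classes with $2^{e-1}<|I|p_k$ contribute, and their
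values $2^e$ sum to at most $4|I|p_k$. Hence
\begin{equation}\label{eq:area}
\sum_{j\text{ on }k,\ I_j\subseteq I}a_j\le\big(2\cdot\tfrac74+4\big)|I|\,p_k
=7.5\,|I|\,p_k .
\end{equation}

Multiply all dates by 68, and allow task $j$ to run only during the image of
$I_j$. These images respect the precedence constraints. Each node serves its
allowed unfinished tasks by increasing $|I_j|$, with fixed tie-breaking. A
task receives $\hat x_j$, or whatever remains of the node if this is less. By
the concavity of $f$, task $j$ consumes a core-time of at most $8a_j$.

Whenever $j$ is allowed, unfinished, and receives less than $\hat x_j$, its
node is saturated by tasks $j'$ with $I_{j'}\subseteq I_j$. By
\eqref{eq:area}, this lasts at most $60|I_j|$ in total. The remaining time is
at least $8|I_j|$, which suffices to complete $j$ with share $\hat x_j$.\qed
\end{proof}

Combining Theorem~\ref{th:ptas} and Lemma~\ref{lem:nomig} gives our last
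result.

\begin{theorem}
For every fixed $\eps>0$, there is a polynomial-time $(68+\eps)$-approximation
algorithm for scheduling an in-forest or an out-forest of malleable tasks
under \R, with a common increasing concave speedup function, on any number of
nodes of arbitrary sizes.
\end{theorem}

\section{Conclusion}

We have shown that trees of malleable tasks with a common concave speedup can
be scheduled almost optimally, in polynomial time, on any number of unequal
nodes, provided that migration is free. This includes the preemptive
scheduling of trees on processors of different speeds. The reason is
structural: for a tree, logarithmically many time averages capture the
resource constraints up to a factor $1+O(\eps)$. The exponents in the running
time are very large, and the scheme is not meant to be implemented as it
stands.

Two questions remain. The first is whether a PTAS exists under \R{} on such
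platforms. Our repairs move work in time without regard to the node that holds
it, and so do not preserve this constraint. The second, raised in~\cite{gmsv},
concerns nodes with different exponents $\alpha$. Feasibility is then no
longer described by \eqref{eq:feas}, and our results do not apply.

\begin{thebibliography}{99}
\bibitem{blackwell} Blackwell, D.: An analog of the minimax theorem for vector
payoffs. Pacific J. Math. 6 (1956)
\bibitem{cb} Chekuri, C., Bender, M.A.: An efficient approximation algorithm
for minimizing makespan on uniformly related machines. J. Algorithms 41 (2001)
\bibitem{cs} Chudak, F.A., Shmoys, D.B.: Approximation algorithms for
precedence-constrained scheduling problems on parallel machines that run at
different speeds. J. Algorithms 30 (1999)
\bibitem{fmp} Fotakis, D., Matuschke, J., Papadigenopoulos, O.: Malleable
scheduling beyond identical machines. arXiv:1903.11016
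\bibitem{fk} Frieze, A., Kannan, R.: Quick approximation to matrices and
applications. Combinatorica 19 (1999)
\bibitem{gmsv} Guermouche, A., Marchal, L., Simon, B., Vivien, F.: Scheduling
trees of malleable tasks for sparse linear algebra. arXiv:1410.7249
\bibitem{hls} Horvath, E.C., Lam, S., Sethi, R.: A level algorithm for
preemptive scheduling. J. ACM 24 (1977)
\bibitem{kp} Kalyanasundaram, B., Pruhs, K.: Eliminating migration in
multi-processor scheduling. J. Algorithms 38 (2001)
\bibitem{kmps} Kumar, V.S.A., Marathe, M.V., Parthasarathy, S., Srinivasan,
A.: Scheduling on unrelated machines under tree-like precedence constraints.
Algorithmica 55 (2009)
\bibitem{lmr} Leighton, F.T., Maggs, B.M., Rao, S.B.: Packet routing and
job-shop scheduling in $O$(congestion + dilation) steps. Combinatorica 14
(1994)
\bibitem{li} Li, S.: Scheduling to minimize total weighted completion time via
time-indexed linear programming relaxations. FOCS 2017; arXiv:1707.08039
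\bibitem{liu} Liu, J.W.H.: The role of elimination trees in sparse
factorization. SIAM J. Matrix Anal. Appl. 11 (1990)
\bibitem{mp} Makarychev, K., Panigrahi, D.: Precedence-constrained scheduling
of malleable jobs with preemption. ICALP 2014; arXiv:1404.6850
\bibitem{mo} Marshall, A.W., Olkin, I.: Inequalities: Theory of Majorization
and Its Applications. Academic Press (1979)
\bibitem{mc} Muntz, R.R., Coffman, E.G.: Preemptive scheduling of real-time
tasks on multiprocessor systems. J. ACM 17 (1970)
\bibitem{py} Papadimitriou, C.H., Yannakakis, M.: On the approximability of
trade-offs and optimal access of web sources. FOCS 2000
\bibitem{pm} Prasanna, G.N.S., Musicus, B.R.: The optimal control approach to
generalized multiprocessor scheduling. Algorithmica 15 (1996)
\bibitem{ssw} Shmoys, D.B., Stein, C., Wein, J.: Improved approximation
algorithms for shop scheduling problems. SIAM J. Comput. 23 (1994)
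\bibitem{st} Shmoys, D.B., Tardos, \'E.: An approximation algorithm for the
generalized assignment problem. Math. Program. 62 (1993)
\bibitem{threshold} The approximation threshold for moldable precedence
scheduling. arXiv:2612.48269
\end{thebibliography}
\end{document}
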